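\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxh}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
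\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Data-Driven Prediction in Equilibrium\\ with Arbitrary Increasing Separable Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for predicting equilibria from data usually require the unknown costs to have a parametric form, a bounded norm or a modulus of strong monotonicity. We show that none of these is needed when the unknown part of the model is separable. For continuous, strictly increasing costs and exact i.i.d.\ observations with bounded loads, the difficulty of prediction is governed by a geometric modulus of the known part of the model. We prove upper and lower bounds in terms of this modulus for every family of convex feasible sets closed under translation, when known tolls and weights may vary across observations. For constraints $\bA\bx=\bb$, $\bx\ge\bzero$, with $\ker\bA\neq\{\bzero\}$ and one unknown congestion function, the minimax probability of an error larger than a small $\epsilon$ after $N$ observations is $\Theta(\min\{1,\chi(\bA)/(\epsilon N)\})$. Here $\chi(\bA)$ is an explicit condition number, and a convex quadratic program attains the rate. In a single-commodity network, $\chi(\bA)$ is essentially the size of the largest minimal cut. In contrast, with two origin--destination pairs, predicting flows to constant accuracy can require exponentially many observations. A weaker goal is achievable in every nonatomic congestion game with fixed costs and bounded loads. On any sequence of demands, with polynomially many exceptions, one can output an exact equilibrium of the true costs with slightly shifted loads. We do not give an efficient implementation of this last predictor.
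\end{abstract}

\section{Introduction}

An equilibrium model is usually fitted in order to make a forecast. A planner who has counted traffic under past demands wants to know the flows under new demands, new tolls or a new network. The cost functions that determine these flows are not observed, and the planner may know little about them beyond the fact that congestion makes a road less attractive.

Bertsimas, Gupta and Paschalidis \cite{BGP} cast this task as an inverse variational inequality (VI) problem and proposed a nonparametric method for it. In their traffic application, arc $a$ has cost $c_{0a}\,g(x_a/m_a)$, where the free-flow time $c_{0a}$ and capacity $m_a$ are known and the increasing function $g$ is not. Their prediction guarantee \cite[Theorem~8]{BGP} requires the fitted function to be strongly monotone, and it deteriorates with the modulus. In the nonparametric case it also depends on a bound on a kernel norm. These requirements are restrictive. Even the standard choice $g(t)=1+0.15t^4$ is not strongly monotone on $[0,1]$.

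We ask what can be predicted if the unknown costs are only assumed to be separable, continuous and strictly increasing. This class is not compact. Its members may be arbitrarily flat in one place and arbitrarily steep in another, and the data need not identify them. Nevertheless, the number of observations needed for prediction can be determined, and it is a property of the \emph{constraints}.

Most statistical work on inverse optimization is parametric \cite{Aswani,Esfahani}. The sharpest result we know for exact data is due to Fatemi et al.\ \cite{Fatemi}, who obtain the optimal failure probability $d/N$ for objectives that are linear in $d$ parameters. The closest nonparametric results concern a consumer with a budget constraint. Beigman and Vohra \cite{BV} show that general concave utilities cannot be learned. Zadimoghaddam and Roth \cite{ZR} learn separable concave utilities with bounded second derivatives, and Balcan et al.\ \cite{Balcan} learn separable piecewise linear utilities with known segment lengths. We are not aware of an earlier sample complexity bound for network equilibria that is uniform over all increasing costs, or of a characterization of the feasible sets that admit one.

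We use several ideas from elsewhere. Bracketing an unknown derivative on a grid appears in \cite{ZR}. Our generalization step is the scenario argument of Calafiore and Campi \cite{CC}, versions of which are used in \cite{BGP,Fatemi}. Bounds on separable convex programs that depend only on the constraint matrix are familiar from the proximity theorem of Hochbaum and Shanthikumar \cite{HS}. Our $\chi(\bA)$ is an $\ell_\infty$ relative of the condition numbers for scaled projections \cite{Stewart,VY} and of the circuit imbalance measures \cite{ENV}. Englert, Franke and Olbrich \cite{EFO} showed that Wardrop flows are stable with one commodity and can be unstable with several. Our two-commodity network couples flows in the manner of Itai \cite{Itai}. Our sequential predictor for congestion games uses the reweighting rule of Joshi et al.\ \cite{Joshi}.

Our contributions are as follows. Throughout, loads are bounded and errors are measured in the $\ell_\infty$ norm. Observations are exact unless stated otherwise.
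\begin{enumerate}
\item \textbf{A characterization.} We define a modulus $\omega(\delta)$ from the known part of the model alone. Suppose there are $r$ unknown functions and $N$ i.i.d.\ observations. A convex program predicts to within $\omega(\delta)$ with failure probability $O(r/(\delta N))$ (Theorem~\ref{thm:upper}). If instances may vary in their translations, tolls, weights and assignments of functions to coordinates, then for small $\delta$ and small accuracy no predictor does better, up to constant factors in the probability and the accuracy (Theorem~\ref{thm:minimax}). In that setting, prediction at a uniform rate is possible if and only if $\omega(\delta)\to0$ as $\delta\to0$.

\item \textbf{An exact rate for each constraint matrix.} For feasible sets in standard form with $\ker\bA\ne\{\bzero\}$, the minimax failure probability in the same setting is $\Theta(\min\{1,r\chi(\bA)/(\epsilon N)\})$ for $\epsilon\le1/54$ (Corollary~\ref{cor:matrix}). On single-origin road networks with $n$ arcs, $O(n/(\epsilon\alpha))$ observations give error $\epsilon$ with probability $1-\alpha$ in the model of \cite{BGP}. If every arc has its own unknown function, $O(n^2/(\epsilon\alpha))$ suffice. The method runs in polynomial time on these networks.

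\item \textbf{An exponential gap between one commodity and two.} There is a fixed network with $n$ arcs and two origin--destination pairs on which constant accuracy requires $2^{\Omega(n)}$ observations (Theorem~\ref{thm:two}). Only one demand varies, it is uniformly distributed, and the unknown $g$ has slopes between $1/2$ and $3/2$.

\item \textbf{A guarantee for any number of commodities.} Consider nonatomic congestion games with $n$ resources and fixed unknown costs. On any sequence of games, with $\tilde O(n^3/\delta)$ exceptions, one can predict an exact equilibrium of the \emph{true} costs with loads shifted by at most $\delta$ (Theorem~\ref{thm:shift}). This is a bound on information and not on running time.
\end{enumerate}

Section~\ref{sec:background} introduces the modulus. Section~\ref{sec:problem} states the prediction problem and the estimator, and Section~\ref{sec:guarantees} gives the characterization. Section~\ref{sec:wardrop} applies it to traffic and treats several commodities. Section~\ref{sec:ext} covers ambiguity sets and measurement errors, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

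Vectors and matrices are boldfaced, and $\circ$ is the componentwise product. We assume that all events and predictors under discussion are measurable.

\section{Sensitivity of Variational Inequalities}\label{sec:background}

\subsection{Definitions}

A point $\bx\in\F$ solves $\VI(\bff,\F)$ if $\bff(\bx)^T(\bz-\bx)\ge0$ for all $\bz\in\F$. We often use the fact that this condition depends on $\bff$ only through the vector $\bff(\bx)$. A strictly monotone VI has at most one solution. A continuous, strongly monotone VI on a nonempty closed convex set has exactly one \cite[Theorem~2.3.3]{FP}.

A \emph{system} is a pair $S=(\F,\bff_0)$, where $\F\subseteq\R^n$ is nonempty, closed and convex, and $\bff_0:\F\to\R^n$ is continuous and monotone. It is the part of the model that the analyst knows. In traffic, $\F$ is the set of feasible arc flows and $\bff_0$ is a constant vector of tolls. In a game, $\bff_0$ describes the known interaction among the players and need not be a gradient.

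The unknown part is a separable function $\bc(\bx)=(c_1(x_1),\dots,c_n(x_n))$. An \emph{equilibrium of $\bc$} is a solution of $\VI(\bff_0+\bc,\F)$.

\subsection{Shifted Equilibria and the Modulus}

We call $\bx$ a \emph{$\delta$-shifted equilibrium of $\bc$} if it solves $\VI(\bff_0+\bc(\cdot+\be),\F)$ for some $\be$ with $\|\be\|_\infty\le\delta$. In traffic, this means that $\bx$ is an exact equilibrium once the background load on each arc is changed by at most $\delta$. Unlike the gap function used in \cite{BGP}, this notion of approximation is measured in units of flow. It does not refer to the scale of the costs.

For a positive diagonal matrix $\bD$ and $\bq\in\R^n$, let $R_\bD(\bq)$ be the equilibrium of the affine cost $\bx\mapsto\bD(\bx-\bq)$. Adding the two defining inequalities shows that $R_\bD$ is nonexpansive in the norm $(\bx^T\bD\bx)^{1/2}$, and hence continuous. The \emph{modulus} of $S$ is
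\begin{equation}\label{eq:omega}
\omega_S(\delta)=\sup\big\{\|R_\bD(\bq+\be)-R_\bD(\bq)\|_\infty:\ \bD\text{ positive diagonal},\ \bq\in\R^n,\ \|\be\|_\infty\le\delta\big\}.
\end{equation}
When $\bff_0=\bzero$, this is the worst modulus of continuity of a diagonally weighted projection onto $\F$. Although it is defined through affine costs, it controls all increasing costs.

\begin{lemma}\label{lem:secant}
Let each $c_a:\R\to\R$ be strictly increasing. If $\bxh$ is an equilibrium of $\bc$ and $\bx$ is a $\delta$-shifted equilibrium of $\bc$, then $\|\bx-\bxh\|_\infty\le\omega_S(\delta)$.
\end{lemma}
\begin{proof}
Let $\be$ be the shift. Let $D_a>0$ be the slope of the secant of $c_a$ between $\hat x_a$ and $x_a+e_a$, with $D_a=1$ if these points coincide. Choose $\bq$ so that $\bD(\bxh-\bq)=\bc(\bxh)$. Then also $\bD(\bx+\be-\bq)=\bc(\bx+\be)$. Hence $\bxh=R_\bD(\bq)$ and $\bx=R_\bD(\bq-\be)$.
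\end{proof}

\subsection{The Modulus of Sets in Standard Form}

A nonzero vector in a subspace is \emph{elementary} if its support is minimal among the nonzero vectors of the subspace. For a matrix $\bA$, define
\[
\chi(\bA)=\max\Big\{1,\ \max_{\bh,\,i}\ \frac{\sum_{a\ne i}|h_a|}{|h_i|}\Big\},
\]
where $\bh$ ranges over the elementary vectors of the row space of $\bA$, and $i$ over $\supp\bh$.

\begin{proposition}\label{prop:chi}
\begin{enumerate}[label=\roman*)]
\item Suppose $\F$ is the intersection of $\{\bx:\bA\bx=\bb\}$ with a closed, possibly unbounded box, and $\bff_0$ is constant. Then $\omega_S(\delta)\le\chi(\bA)\delta$. Equality holds if the box is $\R^n$ and $\ker\bA\neq\{\bzero\}$.
\item Suppose $\F$ is a box and the monotone function $\bff_0$ is continuously differentiable, with $\partial_if_{0,i}\ge\sum_{a\ne i}|\partial_af_{0,i}|$ for all $i$. Then $\omega_S(\delta)\le\delta$.
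\end{enumerate}
\end{proposition}

Part ii) covers, for example, quantity competition with known demand and unknown increasing marginal costs, when the negated marginal revenues are monotone and have a dominant diagonal.

\section{The Prediction Problem}\label{sec:problem}

\subsection{Problem Formulation}

There are $r$ unknown functions $g_1,\dots,g_r:\R\to\R$. An \emph{instance} $I$ consists of a system $S$ and, for each coordinate $a$, a weight $w_a>0$, a scale $m_a\in(0,1]$ and a type $\ell_a\in\{1,\dots,r\}$. Its cost function is
\begin{equation}\label{eq:cost}
c_a(x_a)=w_a\,g_{\ell_a}(x_a/m_a).
\end{equation}
The traffic model of \cite{BGP} is the case $r=1$. At the other extreme, $r=n$ and $\ell_a=a$ give every arc its own function. The dimension $n$ may differ between instances.

We observe pairs $(I_j,\bx_j)$ for $j=1,\dots,N$ and a new instance $I_{N+1}$, and we must predict $\bx_{N+1}$.

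\begin{assumption}\label{a:iid}
The pairs $(I_j,\bx_j)$, $j=1,\dots,N+1$, are i.i.d. Almost surely each pair satisfies $\bx\in\F$ and $0\le x_a\le m_a$ for all $a$.
\end{assumption}
\begin{assumption}\label{a:model}
There are continuous, strictly increasing $g_1,\dots,g_r$ such that, almost surely, each $\bx_j$ is the equilibrium of the cost \eqref{eq:cost} of $I_j$.
\end{assumption}

The bound $x_a\le m_a$ fixes units and need not be a constraint of $\F$. In traffic, one multiplies the nominal capacities by an upper bound on the ratio of volume to capacity, and then takes the largest result as the unit of flow.

\begin{remark}[Separability]
Some structural restriction is necessary. Let $h:[0,1]\to[0,1]$ be any Lipschitz function. For large $L$, the function $(Lx_1,\,x_2-h(x_1))$ is strongly monotone, and its equilibrium on $\{u\}\times[0,1]$ is $(u,h(u))$. Finitely many values of an arbitrary $h$ say nothing about the others. Compare \cite{BV}.
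\end{remark}

\subsection{A Convex Formulation}

Fix an integer $K\ge1$. The variables are a scale $\theta_0$ and numbers $\theta_{\ell,k}$ for $1\le\ell\le r$ and $0\le k\le K$, where $\theta_{\ell,k}/\theta_0$ stands for $g_\ell(k/K)$. For an observation $(I,\bx)$, put $k_a=\min\{\lfloor Kx_a/m_a\rfloor,K-1\}$. Let $\cC(I,\bx)$ be the set of $\btheta$ for which there is a $\btau\in\R^n$ with
\begin{align}
&\theta_{\ell_a,k_a}\le\tau_a\le\theta_{\ell_a,k_a+1}&&\text{for all }a,\label{eq:bracket}\\
&(\theta_0\bff_0(\bx)+\bw\circ\btau)^T(\bz-\bx)\ge0&&\text{for all }\bz\in\F.\label{eq:vi}
\end{align}
This set is convex. It is closed because \eqref{eq:bracket} keeps $\btau$ bounded when $\btheta$ is bounded. We solve
\begin{equation}\label{eq:QP}
\begin{aligned}
\min_{\btheta}\quad&\|\btheta\|_2^2\\
\text{s.t.}\quad&\btheta\in\cC(I_j,\bx_j),\quad j=1,\dots,N,\\
&\theta_0\ge1,\qquad\theta_{\ell,k+1}-\theta_{\ell,k}\ge1\quad\text{for all }\ell\text{ and all }k<K.
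\end{aligned}
\end{equation}
If the problem is feasible, it has a unique solution. Let $\hat g_\ell$ be the piecewise linear function with $\hat g_\ell(k/K)=\theta_{\ell,k}/\theta_0$, with its first and last pieces extended to $\R$. The fitted cost $\hat\bc$ of an instance is given by \eqref{eq:cost} with $\hat g$ in place of $g$. It is strongly monotone, and our prediction $\bxh$ is its unique equilibrium.

The last line of \eqref{eq:QP} places no lower bound on the true slopes. Under Assumption~\ref{a:model}, the choice $\theta_{\ell,k}=\theta_0g_\ell(k/K)$ is feasible for every sufficiently large $\theta_0$.

\begin{remark}[Computation]\label{rem:comp}
If $\F$ is a polyhedron, possibly described with auxiliary variables, then duality turns \eqref{eq:vi} into finitely many linear constraints, as in \cite{BGP}. For $\F=\{\bx\ge\bzero:\bA\bx=\bb\}$, it says that $\theta_0\bff_0(\bx)+\bw\circ\btau\ge\bA^T\bpi$ for some $\bpi$, with equality wherever $x_a>0$. If $\bff_0$ is also constant, then fitting and prediction are both convex quadratic programs. Their sizes are polynomial in $N$, $r$, $K$ and the sizes of the instances.
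\end{remark}

\section{Prediction Guarantees}\label{sec:guarantees}

Our first result keeps the black-box viewpoint of \cite{BGP}. It does not assume that any equilibrium model generated the data.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{a:iid} holds. With probability at least $1-\frac{r(K+1)+2}{N+1}$ over all $N+1$ pairs, either Problem~\eqref{eq:QP} is infeasible, or $\bx_{N+1}$ is a $(1/K)$-shifted equilibrium of $\hat\bc$ and
\[
\|\bxh-\bx_{N+1}\|_\infty\le\omega_{S_{N+1}}(1/K).
\]
If Assumption~\ref{a:model} also holds, Problem~\eqref{eq:QP} is feasible almost surely.
\end{theorem}

No norm, Lipschitz constant or monotonicity modulus appears in this bound, either for the true cost or for the fitted one.

We next show that the bound is sharp for each family of systems separately. A family $\cS$ is \emph{shift-invariant} if, together with $(\F,\bff_0)$, it contains $(\F+\bt,\ \bff_0(\cdot-\bt)+\bp)$ for all $\bt,\bp\in\R^n$. Thus background loads and tolls may vary. These operations do not change the modulus. Define
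\[
\omega(\delta)=\sup_{S\in\cS}\omega_S(\delta),\qquad K(\epsilon)=\min\{K\in\{1,2,\dots\}:\omega(1/K)\le\epsilon\},
\]
with $K(\epsilon)=\infty$ if there is no such $K$. The \emph{minimax risk} is
\[
\rho_N(\epsilon)=\inf_{\text{predictors}}\ \sup\ \mathbb{P}\big(\|\bxh-\bx_{N+1}\|_\infty>\epsilon\big).
\]
The supremum is over all distributions that satisfy Assumptions~\ref{a:iid} and~\ref{a:model} and whose systems lie in $\cS$. Weights, scales and types are unrestricted. Predictors may be randomized and may use unlimited computation.

\begin{theorem}\label{thm:minimax}
Let $\cS$ be shift-invariant. For every $\epsilon>0$,
\[
\rho_N(\epsilon)\le\min\Big\{1,\frac{4rK(\epsilon)}{N}\Big\}.
\]
If $\epsilon\le1/6$ and $K(6\epsilon)\ge9$, then
\[
\rho_N(\epsilon)\ge\frac1{128}\min\Big\{1,\frac{rK(6\epsilon)}{N}\Big\}.
\]
In particular, $\rho_N(\epsilon)\to0$ for every $\epsilon>0$ if and only if $\omega(\delta)\to0$ as $\delta\to0$.
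\end{theorem}

The lower bound starts from one pair of equilibria that witnesses \eqref{eq:omega}. By translating and reweighting it, we obtain on the order of $r/\delta$ instances, each of which magnifies a different small feature of the unknown functions.

\begin{corollary}\label{cor:matrix}
Fix a matrix $\bA$ with $\ker\bA\ne\{\bzero\}$. Let $\cS$ consist of the systems with $\F=\{\bx\ge\bzero:\bA\bx=\bb\}$ for some $\bb$, and with constant $\bff_0$. For $0<\epsilon\le1/54$,
\[
\frac1{768}\min\Big\{1,\frac{r\chi(\bA)}{\epsilon N}\Big\}\ \le\ \rho_N(\epsilon)\ \le\ \min\Big\{1,\frac{8r\chi(\bA)}{\epsilon N}\Big\}.
\]
The upper bound holds for all $\epsilon\le1$ and is attained by Problem~\eqref{eq:QP} with $K=\lceil\chi(\bA)/\epsilon\rceil$.
\end{corollary}

\begin{remark}[Slope bounds do not help]
The functions used in the lower bound have all slopes in $[1/2,3/2]$. Since the known weights are unrestricted, assuming that the $g_\ell$ are Lipschitz and strongly monotone would therefore not improve the minimax rate.
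\end{remark}

\section{Application: Predicting Wardrop Equilibria}\label{sec:wardrop}

\subsection{One Commodity}

Let $\bA$ be the node--arc incidence matrix of a network with $n$ arcs. The feasible flows of a single commodity, with arbitrary supplies and demands at the nodes, form the set $\{\bx\ge\bzero:\bA\bx=\bb\}$. By flow decomposition, this includes traffic with one origin and many destinations, and the reverse.

The elementary vectors of the row space of $\bA$ are the multiples of the signed incidence vectors of the minimal cuts of the underlying undirected graph. If the largest minimal cut has $\kappa$ arcs, then
\[
\chi(\bA)=\max\{1,\kappa-1\}\le n.
\]
By Theorem~\ref{thm:upper}, $8rn/(\epsilon\alpha)$ observations suffice to predict all arc flows to within $\epsilon\le1$ with probability $1-\alpha$. This remains true if the network changes from one observation to the next. For any fixed network that contains an undirected cycle, Corollary~\ref{cor:matrix} gives the exact order $r\kappa/(\epsilon\alpha)$ for small $\epsilon$ and $\alpha$, when supplies, tolls, weights and types may all vary.

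\subsection{Two Commodities}

With several origin--destination pairs, Problem~\eqref{eq:QP} still has polynomial size and Theorem~\ref{thm:upper} still applies. However, the set of arc flows is now a projection of a set in standard form, and its modulus can be very large. The next theorem shows that no other method avoids the difficulty, even if the network and weights are fixed and there are no tolls.

\begin{theorem}\label{thm:two}
For each $k\ge6$ there is an acyclic network with $O(k)$ arcs, two origin--destination pairs, and known constants $c_{0a},m_a>0$, with the following property. The first demand is fixed, and the second is uniformly distributed on an interval of length $1$. For every predictor that uses $N\le2^{k-6}$ independent exact observations, there is a function $g$ with $g(0)=1$ and all slopes in $[1/2,3/2]$ such that, under the costs $c_{0a}\,g(x_a/m_a)$,
\[
\mathbb{P}\big(\|\bxh-\bx_{N+1}\|_\infty>1/3\big)\ge1/8 .
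\]
All equilibrium arc flows are at most $3$.
\end{theorem}

The capacities $m_a$ in this theorem are not normalized. For a direct comparison, take any fixed single-commodity network with flows at most $3$ and arbitrary continuous, strictly increasing arc costs. Theorem~\ref{thm:upper}, with $r=n$, gives error at most $1/3$ with failure probability $O(n^2/N)$.

\subsection{Any Number of Commodities}\label{sec:many}

Theorem~\ref{thm:two} rests on a network whose equilibrium is extremely sensitive to background loads. It is natural to ask for a prediction whose error is no larger than this sensitivity, that is, for a shifted equilibrium of the \emph{true} cost. Theorem~\ref{thm:upper} does not provide one. It says that the observation is a shifted equilibrium of the \emph{fitted} cost.

A \emph{congestion game} on $n$ resources is a system with $\bff_0=\bzero$ and
\[
\F=\textstyle\sum_i d_i\,\mathrm{conv}(\mathcal Z_i),\qquad d_i>0,\quad\emptyset\ne\mathcal Z_i\subseteq\{0,1\}^n,
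\]
where the sum is finite. In traffic, $\mathcal Z_i$ is the set of paths of the $i$th origin--destination pair. Fix an unknown separable cost $\bc$. In round $t=1,2,\dots$, we are shown a game $\F_t$, we predict $\bxh_t$, and then we see an equilibrium $\bx_t\in\F_t\cap[0,1]^n$ of $\bc$. The games may be chosen adaptively, as they are when a planner tries out new designs. If there are several equilibria, any of them may be shown. Put
\[
\Lambda=n(K+1)\log_2\!\big((2\,n!+1)^nK^n+1\big)=O\big(n^3K\log(2nK)\big).
\]

\begin{theorem}\label{thm:shift}
For all $n$ and $K$ there is a deterministic predictor with the following property. For all continuous nondecreasing $c_1,\dots,c_n$ and every sequence of rounds as above, $\bxh_t$ is a $(1/K)$-shifted equilibrium of $\bc$ in all but at most $\Lambda$ rounds.
\end{theorem}

The bound does not depend on the number of commodities, the number of paths or the range of the costs. The main step is to show that, at resolution $1/K$, the increasing costs fall into at most $2^\Lambda$ classes, simultaneously for all games (Lemma~\ref{lem:count}). The predictor keeps a weight for each class, so it is not efficient. With one commodity, arbitrary sequences can be handled in polynomial time.

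\begin{proposition}\label{prop:online}
In the same protocol, suppose instead that each $\F_t$ is the set of single-commodity flows of a network on the same $n$ arcs. Suppose the data are rational and the $c_a$ are strictly increasing. There is a predictor, with running time per round polynomial in $n$, $K$ and the size of the data, such that $\|\bxh_t-\bx_t\|_\infty\le n/K$ in all but $O((nK)^3\log(2nK))$ rounds.
\end{proposition}

\section{Extensions}\label{sec:ext}

\subsection{Ambiguity Sets}

Many different cost functions may reconcile the same data. The authors of \cite{BGP} call them the ambiguity set, and ask whether this multiplicity can be resolved. For prediction in congestion games with a small modulus, it does not need to be.

\begin{corollary}\label{cor:ambiguity}
Let $(\F_j,\bx_j)$ be i.i.d., where $\F_j$ is a congestion game on $n$ resources and $\bx_j\in\F_j\cap[0,1]^n$. With probability at least $1-\beta$ over the first $N$ pairs, the following holds for \emph{every} continuous, strictly increasing, separable $\hat\bc$ that makes all $N$ observations equilibria. With probability at least $1-(\Lambda+\ln(1/\beta))/N$ over the new pair, the equilibrium of $\hat\bc$ is within $\omega_{S_{N+1}}(1/K)$ of $\bx_{N+1}$.
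\end{corollary}

On acyclic single-origin networks, for example, the error is at most $n/K$ whichever member of the ambiguity set is used.

\subsection{Measurement Errors}

Suppose we see only $\by_j$, where each observation satisfies $|y_a-x_a|\le\zeta m_a$. For sets in standard form, we modify $\cC$ in two ways. In \eqref{eq:bracket}, we use the endpoints of the smallest interval with grid endpoints that contains $[y_a/m_a-\zeta,\,y_a/m_a+\zeta]\cap[0,1]$. In the dual form of \eqref{eq:vi} from Remark~\ref{rem:comp}, we impose equality only where $y_a>\zeta m_a$.

\begin{proposition}\label{prop:noise}
Suppose Assumptions~\ref{a:iid} and~\ref{a:model} hold and the triples $(I_j,\bx_j,\by_j)$ are i.i.d. Suppose that $\F_j=\{\bx\ge\bzero:\bA_j\bx=\bb_j\}$ and each $\bff_0$ is constant. Then the modified problem is feasible. With probability at least $1-\frac{r(K+1)+2}{N+1}$, its prediction satisfies $\|\bxh-\bx_{N+1}\|_\infty\le\chi(\bA_{N+1})(1/K+2\zeta)$.
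\end{proposition}

Unbiased errors can be averaged out, at a computational price. For this it suffices to count traffic on the one arc of interest.

\begin{corollary}\label{cor:counts}
Let $\F_j$ be i.i.d.\ congestion games on $n$ resources whose moduli are at most $\chi\delta$. Let $\bx_j\in[0,1]^n$ be their equilibria under a fixed continuous, strictly increasing, separable cost. Fix a resource $a$. Suppose we see only i.i.d.\ pairs $(\F_j,y_j)$ with $\E[y_j\mid\F_j]=x_{j,a}$ and $|y_j|\le B$, where $B\ge1$. Least squares over a fixed class of at most $2^\Lambda$ predictors achieves
\[
\E(\hat x_a-x_{N+1,a})^2\le2\chi^2/K^2+O(B^2\Lambda/N).
\]
\end{corollary}

With $K=\lceil N^{1/3}\rceil$, the bound is $N^{-2/3}\log(2N)$ times a polynomial in $n$, $\chi$ and $B$. The exponent is that of univariate isotonic regression, whatever the number of varying demands.

\section{Conclusion}\label{sec:conclusion}

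When the unknown costs are separable, continuous and strictly increasing, prediction from exact equilibria needs no further regularity. For shift-invariant families with varying weights, its difficulty is determined by the modulus \eqref{eq:omega}, and one convex program is optimal up to constants in the risk and the accuracy. On road networks, the number of observations needed is polynomial with one commodity and can be exponential with two.

We leave three questions open. We do not know whether Theorem~\ref{thm:shift} can be achieved in polynomial time, nor whether Corollary~\ref{cor:counts} can. We also do not know the exact rate on a fixed single-commodity network when only the demands vary. Our upper bounds apply there, but the lower bound of Theorem~\ref{thm:minimax} does not.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:chi}}

We say that $\bh$ \emph{conforms} to $\blam$ if $h_a\lambda_a>0$ whenever $h_a\ne0$. Every nonzero vector in a subspace is a sum of elementary vectors that conform to it \cite{Rock}.

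\begin{lemma}\label{lem:sign}
Let $\bv\in\ker\bA$ and let $\blam$ lie in the row space of $\bA$. If $v_a\lambda_a>0$ whenever $|v_a|>\delta$, then $\|\bv\|_\infty\le\chi(\bA)\delta$.
\end{lemma}
\begin{proof}
Since $\chi(\bA)\ge1$, we need only consider $i$ with $|v_i|>\delta$. Then $\lambda_i\ne0$, so some elementary $\bh$ in the row space conforms to $\blam$ and has $h_i\ne0$. We have $h_iv_i=|h_i||v_i|$, and $h_av_a\ge-\delta|h_a|$ for every $a$. As $\bh^T\bv=0$, it follows that $|h_i||v_i|\le\delta\sum_{a\ne i}|h_a|$.
\end{proof}

In both parts, let $\bx=R_\bD(\bq)$, $\bx'=R_\bD(\bq+\be)$ and $\bv=\bx'-\bx$, where $\|\be\|_\infty\le\delta$.

\emph{Part i).} Write $\bff_0=\bp$. The optimality conditions over a polyhedron give $\bp+\bD(\bx-\bq)+\bnu=\bA^T\bpi$, with $\bnu$ normal to the box at $\bx$. Define $\bnu'$ and $\bpi'$ likewise for $\bx'$. Then
\[
\blam:=\bA^T(\bpi'-\bpi)=\bD(\bv-\be)+\bnu'-\bnu,\qquad(\nu'_a-\nu_a)v_a\ge0\ \text{ for all }a.
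\]
Hence $v_a\lambda_a>0$ whenever $|v_a|>\delta$, and Lemma~\ref{lem:sign} gives the upper bound.

If the box is $\R^n$, then $\bv$ minimizes $(\bv-\be)^T\bD(\bv-\be)$ over $\ker\bA$. Taking $\be\in\ker\bA$ gives $\omega_S(\delta)\ge\delta$. Now fix an elementary $\bh$ and $i\in\supp\bh$. Since the support is minimal, the columns of $\bA$ outside it have rank $\mathrm{rank}(\bA)-1$, and column $i$ is not in their span. So there is a column basis $\mathcal B$ with $\mathcal B\cap\supp\bh=\{i\}$.

Outside $\mathcal B$, set $e_a=-\delta\,\mathrm{sign}(h_ah_i)$ and $D_a=1$. On $\mathcal B$, set $e_a=0$ and $D_a=s$. Exactly one vector $\bv^*\in\ker\bA$ agrees with $\be$ outside $\mathcal B$. Comparing $\bv$ with it gives $\sum_{a\notin\mathcal B}(v_a-e_a)^2=O(s)$. The nonbasic coordinates determine a vector of $\ker\bA$ linearly, so $\bv\to\bv^*$ as $s\to0$. Finally, $\bh^T\bv^*=0$ gives $v^*_i=\delta\sum_{a\ne i}|h_a|/|h_i|$.

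\emph{Part ii).} Let $|v_i|=\|\bv\|_\infty$. Integrating the Jacobian along the segment gives $(f_{0,i}(\bx')-f_{0,i}(\bx))v_i\ge0$. On a box, the VI holds in each coordinate separately. Adding the two inequalities for coordinate $i$ therefore gives $D_i(v_i-e_i)v_i\le0$. Thus $|v_i|\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The first step is the argument of \cite{CC}, allowing for infeasibility. The vector $\btheta$ has dimension $d=r(K+1)+1$. Let $\Theta$ be the set defined by the last line of \eqref{eq:QP}, and let $\cC_j=\cC(I_j,\bx_j)$. Call $j\le N+1$ \emph{bad} if the problem built from the other $N$ pairs is feasible and its solution is not in $\cC_j$.

Let $\varrho$ be the least norm of a point of $\Theta\cap\bigcap_{j\le N+1}\cC_j$, with $\varrho=\infty$ if this set is empty. The convex sets $\Theta\cap\cC_j\cap\{\|\btheta\|_2<\varrho\}$ have no common point. By Helly's theorem, the same is true of those indexed by some set $\mathcal J$ with $|\mathcal J|\le d+1$.

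Let $j\notin\mathcal J$. The problem without pair $j$ has no feasible point of norm less than $\varrho$. If $\varrho=\infty$, it is infeasible. Otherwise, by uniqueness, its solution is that of the full problem, which lies in $\cC_j$. So $j$ is not bad. Hence at most $d+1$ indices are bad, and by exchangeability $N+1$ is bad with probability at most $(d+1)/(N+1)$.

Suppose now that \eqref{eq:QP} is feasible and $N+1$ is not bad. Write $\bx=\bx_{N+1}$ and take $\btau$ satisfying \eqref{eq:bracket} and \eqref{eq:vi}. By the intermediate value theorem, $\tau_a/\theta_0=\hat g_{\ell_a}(s_a)$ for some $s_a\in[k_a/K,(k_a+1)/K]$. This interval contains $x_a/m_a$, so $e_a=m_as_a-x_a$ satisfies $|e_a|\le1/K$. Dividing \eqref{eq:vi} by $\theta_0$ shows that $\bx$ solves $\VI(\bff_0+\hat\bc(\cdot+\be),\F)$. Lemma~\ref{lem:secant} gives the error bound. Feasibility under Assumption~\ref{a:model} was noted after \eqref{eq:QP}. \qed

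\subsection{Proof of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:matrix}}

The upper bound follows from Theorem~\ref{thm:upper}, since $r(K+1)+2\le4rK$. For the lower bound, fix an integer $K$ with $9\le K\le K(6\epsilon)$ and put $\delta=1/(K-1)$. Then $\omega(\delta)>6\epsilon$.

\emph{Step 1: a sensitive pair.} There are $S=(\F,\bff_0)\in\cS$, $\bD$, $\bq$ and $\be$ with $\|\be\|_\infty\le\delta$ and $\|R_\bD(\bq+\be)-R_\bD(\bq)\|_\infty>6\epsilon$. Let $\bq'$ be the componentwise minimum of $\bq$ and $\bq+\be$. One of these two equilibria is more than $3\epsilon$ from $R_\bD(\bq')$. After renaming, we may therefore assume that $0\le e_a\le\delta$ for all $a$ and that the distance exceeds $3\epsilon$. By continuity, we may shrink $\be$ until the distance equals $3\epsilon$. Put
\[
\bx^0=R_\bD(\bq),\quad\bx^1=R_\bD(\bq+\be),\quad\bv=\bx^1-\bx^0,\quad\btau^0=\bD(\bx^0-\bq),\quad\btau^1=\btau^0+\bD(\bv-\be).
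\]
Then $\|\bv\|_\infty=3\epsilon\le1/2$, and $\bx^i$ solves $\VI(\bff_0+\btau^i,\F)$ for $i=0,1$.

\emph{Step 2: the functions.} Let $J=\lfloor1/(8\delta)\rfloor=\lfloor(K-1)/8\rfloor$, so that $J\ge K/16$. Let $W_1,\dots,W_J$ be consecutive closed intervals of length $4\delta$ in $[1/2,1]$. The tent function $\varphi_k(s)=\frac12\dist(s,\R\setminus W_k)$ has height $\delta$. For $\sigma\in\{0,1\}^{r\times J}$, define
\[
g^\sigma_\ell(s)=s-\sum_{k=1}^J\sigma_{\ell k}\varphi_k(s).
\]
These functions have slopes in $[1/2,3/2]$ and equal the identity on $[0,1/2]$.

\emph{Step 3: the instances.} For each $(\ell,k)$ we build an instance $I_{\ell k}$ with system $(\F+\bt,\bff_0(\cdot-\bt)+\bp)$. Every coordinate has type $\ell$ and scale $1$. We choose $t_a$ and $w_a$ as follows.
\begin{enumerate}[label=\alph*)]
\item If $0\le v_a\le e_a$, choose $t_a$ so that $x^1_a+t_a$ is the point in the right half of $W_k$ where $\varphi_k=e_a$. Since $v_a\le\delta$, the point $x^0_a+t_a$ also lies in $W_k$. Set $w_a=D_a$.
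\item If $v_a<0$ or $v_a>e_a$, choose $t_a$ so that $x^0_a+t_a$ and $x^1_a+t_a$ both lie in $[0,1/2]$. Set $w_a=D_a(v_a-e_a)/v_a$, which is positive.
\end{enumerate}
In both cases set $p_a=\tau^0_a-w_a(x^0_a+t_a)$.

If $\sigma_{\ell k}=0$, then $g^\sigma_\ell$ fixes every $x^0_a+t_a$, so $\bp+\bc(\bx^0+\bt)=\btau^0$. If $\sigma_{\ell k}=1$, then $p_a+c_a(x^1_a+t_a)$ equals $\tau^0_a+w_a(v_a-e_a)$ in case a) and $\tau^0_a+w_av_a$ in case b). Both equal $\tau^1_a$. Therefore the unique equilibrium of $I_{\ell k}$ is
\[
\bx^{\sigma_{\ell k}}+\bt\in[0,1]^n,
\]
whatever the other entries of $\sigma$. We also use a neutral instance with $\bt=-\bx^0$, $\bp=\btau^0$ and unit weights and scales. Its equilibrium is $\bzero$ for every $\sigma$.

\emph{Step 4: the distribution.} Let $M=rJ$. Give each $I_{\ell k}$ probability $\gamma=1/(2\max\{M,N\})$, and give the remaining mass to the neutral instance. Draw $\sigma$ uniformly. The new instance is an $I_{\ell k}$ that is absent from the sample with probability
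\[
M\gamma(1-\gamma)^N\ge M\gamma/2=\tfrac14\min\{1,M/N\}.
\]
In that event, given all that the predictor sees, $\sigma_{\ell k}$ is uniform. The two possible equilibria are $3\epsilon$ apart, so the error exceeds $\epsilon$ with conditional probability at least $1/2$. Hence some $\sigma$ gives risk at least
\[
\tfrac18\min\{1,M/N\}\ge\tfrac1{128}\min\{1,rK/N\}.
\]
Take $K=K(6\epsilon)$, or let $K\to\infty$ if this is infinite. The last assertion of the theorem follows because $\omega(\delta)\to0$ exactly when $K(\epsilon)$ is finite for all $\epsilon>0$.

\emph{The corollary.} The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:chi}, since $\lceil\chi(\bA)/\epsilon\rceil\le2\chi(\bA)/\epsilon$. For the lower bound, apply the construction above to the affine sets $\{\bx:\bA\bx=\bb\}$ with constant $\bff_0$. This family is shift-invariant, and $K(6\epsilon)=\lceil\chi(\bA)/(6\epsilon)\rceil\ge9$ by Proposition~\ref{prop:chi}. All equilibria in the construction lie in $[0,1]^n$, so they remain the equilibria when the constraint $\bx\ge\bzero$ is added. \qed

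\subsection{Proof of Theorem~\ref{thm:two}}

Let $\eta=2^{-k}$. We build a network in which a change of order $\eta$ in the flow on one arc forces a change of order $1$ on another.

\emph{Step 1: the layout.} Commodity $i\in\{1,2\}$ has an origin $s_i$, a destination $t_i$, and its own bipartite multigraph, whose \emph{edges} lead from left nodes to right nodes. Each left node $q$ has a terminal arc $(s_i,q)$, and each right node $p$ has a terminal arc $(p,t_i)$.

An edge $(q,p)$ of commodity 1 may be \emph{coupled} with an edge $(q',p')$ of commodity 2. The two edges are then replaced by new nodes $y,y'$ and the five arcs
\[
(q,y),\quad(q',y),\quad(y,y'),\quad(y',p),\quad(y',p').
\]
Each uncoupled edge becomes an arc. The network is acyclic. A right node leads only to its own destination, so the paths from $s_i$ to $t_i$ correspond exactly to the edges of commodity $i$.

Some arcs receive a \emph{target} flow. Every arc $(y,y')$ has target $1$, so the flows on two coupled edges add up to $1$ when targets are met. The target of a node means that of its terminal arc.

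\emph{Step 2: the two graphs.} Commodity 1 consists of disjoint cycles of length six, numbered $0,\dots,k$, and all its nodes have target $1$. Its demand is $3(k+1)$. When targets are met, the edges of cycle $i$ alternately carry $z_i$ and $1-z_i$, for some $z_i\in[0,1]$. We fix which three edges are labelled $z_i$.

For each $i=1,\dots,k$, commodity 2 has a left node and a right node, both with target $1$, joined by three edges. Two of these are coupled with edges labelled $1-z_i$, and the third with an edge labelled $z_{i-1}$. The targets force $2z_i+(1-z_{i-1})=1$. Writing $z=z_0$, we get $z_k=\eta z$.

Commodity 2 also has left nodes $q_1,q_2$ and right nodes $p_1,p_2$. The nodes $p_1$ and $q_2$ have target $2$, and the other two have no target. There are five edges:
\[
\mathsf a,\mathsf a':q_1\to p_1,\qquad\mathsf d:q_2\to p_1,\qquad\mathsf b,\mathsf b':q_2\to p_2.
\]
We couple $\mathsf a'$ with an edge labelled $z_k$, and $\mathsf b'$ with the remaining edge labelled $1-z_k$. No edge is coupled twice. The demand of commodity 2 is $k+3+u$, where $u$ is uniform on $[0,1]$.

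When targets are met, the flow through $q_1$ is $1+u$, and therefore
\[
x_{\mathsf a}=u+\eta z,\qquad x_{\mathsf d}=1-u,\qquad x_{\mathsf b}=1+u-\eta z.
\]
Conversely, these values are feasible for every $z\in[0,1]$. So the feasible flows that meet all targets form a segment $\{X(u,z):z\in[0,1]\}$, and their entries are at most $2$. Let $\mathsf o$ be an uncoupled edge labelled $z_0$. Finally, subdivide $\mathsf b$, and keep the name $\mathsf b$ for its first half. The network has $26k+28$ arcs.

\emph{Step 3: the costs.} Divide $[0,1]$ into $M=2^{k-5}$ intervals $W_i$ of length $32\eta$. For $\sigma\in\{\pm1\}^M$, put
\[
\psi^\sigma(s)=\tfrac12\sum_i\sigma_i\dist(s,\R\setminus W_i),\qquad g^\sigma(s)=1+s+\psi^\sigma(s-1).
\]
The slopes of $g^\sigma$ lie in $[1/2,3/2]$, and $g^\sigma(s)=1+s$ on $[0,1]$. Give $\mathsf b$ the cost $g^\sigma(x)$ and $\mathsf a$ the cost $2+x$. Give each arc with a target $b_a$ the cost $L(x-b_a)$, and every other arc the cost $x/L$. Step 4 will make all costs positive. The unique equilibrium minimizes
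\[
\frac L2\sum_{\text{targets}}(x_a-b_a)^2+G(\bx)+\frac1{2L}\sum_{\text{others}}x_a^2,\qquad G(\bx)=\int_0^{x_{\mathsf a}}(2+s)\,ds+\int_0^{x_{\mathsf b}}g^\sigma(s)\,ds,
\]
over the feasible flows, which are uniformly bounded.

Fix $\sigma$, let $L_j\to\infty$ and $u_j\to u$, and let $\bx$ be a limit point of the corresponding equilibria. It is feasible for $u$. Comparison with the flows $X(u_j,z)$ shows that $\bx$ meets all targets and that $G(\bx)\le G(X(u,z))$ for every $z$. Thus $\bx$ minimizes $G$ on the segment. Moreover,
\[
\frac{d}{dz}G(X(u,z))=\eta\big(2\eta z-\psi^\sigma(u-\eta z)\big).
\]
If $u$ lies in the closed middle half of $W_i$, then $\sigma_i\psi^\sigma(u-\eta z)\ge7\eta/2$ for all $z\in[0,1]$. The minimizer is then $z=(1+\sigma_i)/2$.

There are finitely many $\sigma$, and the ranges of $u$ are compact. Hence we can fix one $L$ such that, for all $\sigma$ and $u$, every equilibrium flow is at most $3$, and
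\begin{equation}\label{eq:out}
\big|x_{\mathsf o}-(1+\sigma_i)/2\big|<1/6\quad\text{if $u$ lies in the middle half of }W_i.
\end{equation}

\emph{Step 4: the required form.} Number the nodes in a topological order of the network before subdivision, and give the subdivision node the number of $q_2$. To the cost of each arc, add $T$ times the number of its head minus $T$ times the number of its tail. All paths of a commodity change by the same amount, so the equilibria are unaffected.

The cost of $\mathsf b$ is unchanged, and we set $c_{0\mathsf b}=m_{\mathsf b}=1$. Every other arc has an affine cost with positive slope, independent of $\sigma$, whose intercept has increased by at least $T$. For large $T$, this cost can be written as $c_{0a}(1+x/m_a)$, where $c_{0a}>0$ and $m_a$ exceeds the largest total demand. On feasible flows it then equals $c_{0a}g^\sigma(x/m_a)$.

\emph{Step 5: the risk.} Draw $\sigma$ uniformly. Call $i$ \emph{touched} if $x_{\mathsf b}-1$ lies in the interior of $W_i$ in some observation. This is determined by the data, and at most $N\le M/2$ indices are touched. Changing an untouched $\sigma_i$ changes no cost at any observed flow, so it leaves all observations unchanged. Given the data, the untouched signs are therefore independent and uniform.

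With probability at least $1/4$, the new value of $u$ lies in the middle half of an untouched interval. By \eqref{eq:out}, flipping that sign moves $x_{\mathsf o}$ by more than $2/3$. So the error exceeds $1/3$ with conditional probability at least $1/2$. The average risk over $\sigma$ is at least $1/8$, and some $\sigma$ attains it. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}

Let $\btheta=(\theta_{a,k})\in\R^{n\times(K+1)}$ be nondecreasing in $k$. For a congestion game $\F$ and $\bx\in\F\cap[0,1]^n$, put $k_a=\min\{\lfloor Kx_a\rfloor,K-1\}$. We say that $\btheta$ \emph{accepts} $(\F,\bx)$ if $\bx$ minimizes $\btau^T\bz$ over $\bz\in\F$ for some $\btau$ in the box $\prod_a[\theta_{a,k_a},\theta_{a,k_a+1}]$. The \emph{relation} of $\btheta$ is the set of all pairs that it accepts. The relation of a continuous nondecreasing cost $\bc$ is that of its grid values $c_a(k/K)$. By monotonicity and the intermediate value theorem,
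\begin{equation}\label{eq:sandwich}
\bx\text{ is an equilibrium of }\bc\ \Longrightarrow\ \bc\text{ accepts }(\F,\bx)\ \Longrightarrow\ \bx\text{ is a $\tfrac1K$-shifted equilibrium of }\bc.
\end{equation}

\begin{lemma}\label{lem:count}
There are at most $2^\Lambda$ distinct relations.
\end{lemma}
\begin{proof}
Fix $(\F,\bx)$ and a decomposition of $\bx$ into strategies. Then $\bx$ minimizes $\btau^T\bz$ if and only if every strategy used is cheapest in its own set $\mathcal Z_i$. This is a system $\bB\btau\ge\bzero$, where $\bB$ has entries in $\{0,\pm1\}$. By separation, the box meets this cone if and only if
\[
H(\by):=\max_{\btau\in\text{box}}\by^T\btau=\sum_a\big(y_a^+\theta_{a,k_a+1}-y_a^-\theta_{a,k_a}\big)\ge0
\]
for every $\by=\bB^T\blam$ with $\blam\ge\bzero$.

The function $H$ is linear on each orthant. The vectors $\by$ in a given orthant are the images of the cone $\{(\blam,\bnu)\ge\bzero:\bB^T\blam=\boldsymbol\Sigma\bnu\}$, where $\boldsymbol\Sigma$ is a diagonal sign matrix. This cone is generated by the nonnegative elementary vectors of the kernel of $[\bB^T,-\boldsymbol\Sigma]$. That matrix has $n$ rows and entries in $\{0,\pm1\}$. By Cramer's rule, the generators can be scaled to integer vectors with entries at most $n!$. It therefore suffices to check $H(\by)\ge0$ on a subset of $\{-n!,\dots,n!\}^n$ that depends on $(\F,\bx)$ but not on $\btheta$.

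For fixed $\by$ and $(k_a)$, the quantity $H(\by)$ is a linear form in $\btheta$. Over all games and all points, at most $Q=(2\,n!+1)^nK^n$ such forms occur. The relation of $\btheta$ is determined by which of them are nonnegative. Homogeneous halfspaces in $\R^d$ have VC dimension $d$, so Sauer's lemma bounds the number of patterns by $(Q+1)^{n(K+1)}=2^\Lambda$.
\end{proof}

We now apply the rule of \cite{Joshi} to this finite class, and include its analysis. Each relation starts with weight $1$. In round $t$, predict a point $\bxh_t\in\F_t\cap[0,1]^n$ that maximizes the total weight of the relations accepting it. The maximum exists because this total takes finitely many values.

Let $\mathcal U$ and $\mathcal V$ be the sets of relations that accept $\bxh_t$ and $\bx_t$, respectively. After seeing $\bx_t$, set the weights outside $\mathcal V$ to zero and double the weights in $\mathcal V\setminus\mathcal U$. By the choice of $\bxh_t$, the weight of $\mathcal V\setminus\mathcal U$ is at most that of $\mathcal U\setminus\mathcal V$. So the total weight never increases, and it stays at most $2^\Lambda$.

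By \eqref{eq:sandwich}, the relation of $\bc$ always lies in $\mathcal V$. Its weight doubles whenever $\bxh_t$ is not a $(1/K)$-shifted equilibrium of $\bc$. This can happen at most $\Lambda$ times. \qed

\subsection{Proof of Proposition~\ref{prop:online}}

We use the ellipsoid method as a learner, as Jabbari et al.\ \cite{Jabbari} do for linear programs. Let $d=n(K+1)$, and let $\btheta^*\in\R^d$ be the grid values of $\bc$. Let $\mathcal L$ be the set of linear forms with coefficients in $\{0,\pm1\}$ that are negative at $\btheta^*$.

The polyhedron $\{\btheta:L(\btheta)\le-1\text{ for all }L\in\mathcal L\}$ contains a multiple of $\btheta^*$. By Cramer's rule it contains a point with entries at most $d!$ in absolute value. Every $L\in\mathcal L$ is negative on the ball of radius $1/(2d)$ about that point. Start the ellipsoid method from the ball of radius $2d\cdot d!$ about the origin. It can then make only $O(d^3\log d)$ cuts by forms in $\mathcal L$ that are nonnegative at the current center, and it can be run with polynomial precision \cite{GLS}. It remains to obtain such a form from each large error.

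While the center $\btheta$ has $\theta_{a,k}\ge\theta_{a,k+1}$ for some $a$ and $k$, cut with $\theta_{a,k}-\theta_{a,k+1}$. Otherwise, let $\hat\bc$ interpolate $\btheta$ linearly, and predict its equilibrium $\bxh$ on $\F_t\cap[0,1]^n$. The difference $\bv=\bx_t-\bxh$ is a circulation, so it is a sum of cycle flows that conform to it. If each of these cycles contains an arc with $|v_a|\le1/K$, their values add up to at most $n/K$, and $\|\bv\|_\infty\le n/K$.

Thus, if the error exceeds $n/K$, there is a signed cycle $\bh\in\{0,\pm1\}^n$ that conforms to $\bv$ and has $|v_a|>1/K$ on its support. A graph search finds one. For each $a\in\supp\bh$, choose a grid point $k_a/K$ strictly between $\hat x_a$ and $x_{t,a}$. The direction $\bh$ is feasible at $\bxh$, and $-\bh$ is feasible at $\bx_t$. Hence
\[
\sum_ah_a\theta_{a,k_a}>\bh^T\hat\bc(\bxh)\ge0\ge\bh^T\bc(\bx_t)>\sum_ah_a\theta^*_{a,k_a},
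\]
which gives the required form. \qed

\subsection{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Corollary~\ref{cor:ambiguity}]
Let $\alpha=(\Lambda+\ln(1/\beta))/N$. A relation that rejects a new pair with probability greater than $\alpha$ accepts all $N$ observations with probability at most $e^{-\alpha N}$. By Lemma~\ref{lem:count} and a union bound, with probability at least $1-\beta$ no such relation accepts all of them. Now apply \eqref{eq:sandwich} and Lemma~\ref{lem:secant} to $\hat\bc$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
The widened interval contains $x_a/m_a$, and $y_a>\zeta m_a$ implies $x_a>0$. So the scaled grid values of the true functions remain feasible. The modified sets are polyhedra. By the argument of Appendix~\ref{app:upper}, the solution lies in the modified set of $(I_{N+1},\by_{N+1})$ with the stated probability.

In that event, write $\bx=\bx_{N+1}$, $\bff_0=\bp$ and $\delta=1/K+2\zeta$. There are a vector $\blam$ in the row space of $\bA_{N+1}$ and points $s_a$ with $|s_a-x_a/m_a|\le\delta$ such that
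\[
\lambda_a\le p_a+w_a\hat g_{\ell_a}(s_a),\quad\text{with equality if }y_a>\zeta m_a.
\]
The prediction has a vector $\hat\blam$ in the row space such that
\[
\hat\lambda_a\le p_a+w_a\hat g_{\ell_a}(\hat x_a/m_a),\quad\text{with equality if }\hat x_a>0.
\]
Let $\bv=\bx-\bxh$. If $v_a>\delta$, then $x_a>2\zeta m_a$, so $y_a>\zeta m_a$. Also $s_a>\hat x_a/m_a$, and hence $\lambda_a>\hat\lambda_a$. If $v_a<-\delta$, then $\hat x_a>0$ and $s_a<\hat x_a/m_a$, and hence $\lambda_a<\hat\lambda_a$. Apply Lemma~\ref{lem:sign} to $\bv$ and $\blam-\hat\blam$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:counts}]
For each relation that arises from a continuous, strictly increasing cost, choose one such cost $\bc'$. Its predictor maps $\F$ to coordinate $a$ of the equilibrium of $\bc'$, clipped to $[0,1]$. If $\bc'$ has the same relation as the true cost, then \eqref{eq:sandwich} shows that $\bx_j$ is a $(1/K)$-shifted equilibrium of $\bc'$. By Lemma~\ref{lem:secant}, this predictor has error at most $\chi/K$.

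We finish with the standard bound for a finite class \cite[Theorem~7.1]{GKKW}. If the responses and all members of a finite class $\mathcal H$ are bounded by $B$, then the least squares estimate has expected squared distance to the regression function at most twice that of the best member, plus $O(B^2(1+\ln|\mathcal H|)/N)$.
\end{proof}

\end{document}
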